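# Learning Linear Regressors from the Second Price and Other Anonymous Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with self-selection, $k$ unknown linear models each respond to a Gaussian covariate. Only one noisy response is recorded, and its source is not. Existing algorithms for this problem require the recorded response to be the largest. The sale price of a second-price auction is the second largest, and for such data, to our knowledge, even identifiability was open.

We treat the $r$-th largest response for every $r$, assuming only that the regressors are bounded and pairwise separated. We prove that the regressors are identifiable for every $r$. For fixed rank, norm bound and separation, $d\cdot\mathrm{poly}(k/\varepsilon)$ samples determine them to error $\varepsilon$ in $\mathbb R^d$. We also give an algorithm that finds them in time $\mathrm{poly}(d,k,1/\varepsilon)+\mathrm{poly}(d)\,k^{O(\log k)}$. The second term disappears if the signal is weak, if $d=O(\log k)$, or if a crude enclosure of the regressors is known.

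The main tool is an explicit signed function of the price. After a thresholding step on the covariates, it turns the order statistic into a sum with one positive term per regressor.

## 1 Introduction

Self-selection models describe data in which several alternatives are evaluated and only one outcome is seen. In Roy's model [Roy51], a worker takes the best paid of $k$ occupations. Cherapanamjeri, Daskalakis, Ilyas and Zampetakis [CDIZ23] formulated a high-dimensional version with linear alternatives. In its *unknown-index* form, the data do not say which alternative was chosen. A sequence of papers [CDIZ23, GM24, KMZ26, Z26] has produced efficient algorithms for this form when the maximum is observed.

Auction records are a standard motivation for the unknown-index model, because prices are often published without names. In second-price and ascending auctions, however, the price is the second highest bid. In a uniform-price sale of $r-1$ units to unit-demand bidders, it is the $r$-th highest.

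This changes the problem. A very large maximum is normally due to one bidder, so the upper tail displays the regressors one at a time. A very large second price is normally due to two bidders who are nearly tied. The upper tail then displays combinations of regressors, and the tie contributes negative terms to the moments.

**Our Contributions:** We solve the unknown-index problem for every fixed rank, in time quasi-polynomial in $k$ and polynomial in $d$ and $1/\varepsilon$. The regressors may be linearly dependent, $k$ may exceed $d$, and a regressor may lie in the convex hull of the others.

There are two new components. The first is a *change of rank*: a function $f$ such that the expectation of $f(\text{price})$ is, up to a tiny error, a sum of exponentials of the individual mean bids. This holds as long as no mean bid is too large. The second is a method for learning a *screen*, a list of linear tests that discards covariates producing large mean bids. Given a screen, the rest takes polynomial time. Polynomial sample complexity for fixed $r$, and identifiability for all $r$, follow as consequences.

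**Problem Definition:** The integers $k\ge2$ and $1\le r\le k$ are known. The vectors $w_1,\dots,w_k\in\mathbb R^d$ are unknown. To generate a sample, draw $x\sim N(0,I_d)$ and $\eta\sim N(0,I_k)$ independently, and set
$$y_j=\langle w_j,x\rangle+\eta_j,\qquad y=\text{the $r$-th largest of }y_1,\dots,y_k .$$
Only $(x,y)$ is observed.

*The task is to find $w_1,\dots,w_k$ from independent samples, up to a permutation and to Euclidean error $\varepsilon$ each.*

The map $(x,y)\mapsto(-x,-y)$ exchanges the ranks $r$ and $k+1-r$. We may therefore assume $r\le (k+1)/2$, and in particular $r\le k-1$.

## 2 Previous Results

For the maximum, [CDIZ23] proved identifiability and gave an algorithm exponential in $k$ and $1/\varepsilon$. They also treated more general selection rules when the index is observed. Gaitonde and Mossel obtained polynomial sample complexity.

**Theorem 2.1** [GM24]. *Let $r=1$. Suppose $|w_i|\le B$ and $|\langle w_i,w_j\rangle|\le|w_i|^2-\Delta^2$ for all $i\ne j$, with $B,\Delta>0$ fixed. Then the regressors can be found from $\tilde O(d)\,\mathrm{poly}(k,1/\varepsilon)$ samples in time $\mathrm{poly}(d,k,1/\varepsilon)+O(\log k/\varepsilon)^{O(k)}$.*

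Their theorem also allows general subgaussian noise. Kalavasis, Mehrotra and Zhou [KMZ26] reduced the last term to $(k\log k)^{O(k)}$ by a local convergence method. Zhou [Z26] then obtained time $\mathrm{poly}(d,k,1/\varepsilon)$. All these bounds concern $r=1$, and we claim no faster algorithm in that case.

The hypothesis of Theorem 2.1 makes bidder $i$ win when $x$ points along $w_i$. For $r=2$, the winner's bid is exactly the one we do not see.

Classical work on second-price data with asymmetric bidders uses the winner's identity [AH02], as do the finite-sample results of [CDIZ22]. To our recollection, an early version of [KMZ26] also gives a local method for second-price data, starting from a good initial estimate. We know of no earlier end-to-end guarantee for the problem above with $1<r<k$.

Several of our tools are borrowed.

- Compressing a high moment tensor one factor at a time is due to Liu and Li [LL22], and was generalized by Diakonikolas and Kane [DK25].
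- The last step is simultaneous diagonalization [LRA93].
- Rounding a tensor by random Gaussian contractions follows [BKS15].
- Growing a subspace from second moments is in the spirit of [CKM21].

We prove the versions that we need.

## 3 Learning Regressors from an Anonymous Order Statistic

### 3.1 Assumptions: Bounded and separated regressors

Let $B\ge1$ and $0<\delta\le1$ be known, and let $\varepsilon\le1/2$.

**Boundedness Assumption.** $|w_j|\le B$ for every $j$.

**Separation Assumption.** $|w_i-w_j|\ge\delta$ for all $i\ne j$.

For a finite set $L\subset\mathbb R^d$, write $h_L(x)=\max_{p\in L}\langle p,x\rangle$. Put $\varepsilon_0=10^{-4}/r$.

**Definition.** A *screen* is a finite set $L=-L$ containing $0$, whose vectors have length at most $4rB$, such that each $w_j$ is within distance $\varepsilon_0$ of $\mathrm{conv}(L)$.

A screen may contain irrelevant vectors, and its accuracy does not depend on $k$, $\delta$ or $\varepsilon$. The algorithm computes one.

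**Relative sizes of parameters.** We think of $r,B,1/\delta$ as fixed and of $d,k,1/\varepsilon$ as large, although the theorems hold for all values. The letter $c$ denotes a small absolute constant. For vectors and tensors, $|\cdot|$ is the Euclidean (Frobenius) norm, and $\langle\cdot,\cdot\rangle$ is bilinear even on complex vectors. Time is counted in real arithmetic, with Gaussian sampling, exponentials and eigendecompositions available.

### 3.2 The SRD Algorithm

Suppose $r=2$, and suppose a high price revealed only the sum of the two mean bids that produced it. This would not be enough. The sets $\{0,3,5,6\}$ and $\{1,2,4,7\}$ have the same pairwise sums, a phenomenon studied in [SS58].

We use a different feature of the tail. A rapidly increasing function of the second price is nearly the sum, over all pairs, of that function of the pair's lower bid. So we know the *upper* tails of the pairwise minima, in aggregate. The *lower* tail of a minimum is due to a single bidder, which is what we want. Because the noise is Gaussian, a polynomial approximation carries us from the upper tail to the lower one.

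This works only when the mean bids lie in a bounded range, so we threshold the covariate using a screen. Thresholding would destroy the Gaussian structure needed for moment estimates. We therefore threshold one part of the covariate and take moments of the remainder.

**Splitting.** Given $\lambda$ and an integer $m\le\lambda^2/2$, put $\alpha^2=1-m/\lambda^2$. We write
$$x=x_0+\frac{g_1+\dots+g_m}{\lambda},$$
where $x_0\sim N(0,\alpha^2I)$ and $g_1,\dots,g_m\sim N(0,I)$ are independent and known to the algorithm. To do this, draw fresh $\tilde x_0,\tilde g_s$ with these laws and let $\tilde x=\tilde x_0+\sum_s\tilde g_s/\lambda$. Then set $x_0=\tilde x_0+\alpha^2(x-\tilde x)$ and $g_s=\tilde g_s+(x-\tilde x)/\lambda$.

Let $e_0=(1,0,\dots,0)\in\mathbb R^{d+1}$ and
$$G_s=(1,g_1)\otimes\dots\otimes(1,g_s).$$

**The change of rank.** Given $\lambda\ge1$, let $N=\lceil4096r^2\lambda^2\rceil$ and $\mu_i=i/(8\lambda)-\lambda$. Define coefficients $p_i$ by
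$$p(\tau)=\sum_{i=N}^{2N}\binom{2N}{i}\tau^i(1-\tau)^{2N-i}=\sum_{i=N}^{2N}p_i\tau^i,$$
and set
$$f(y)=\binom{k-1}{r-1}^{-1}e^{-\lambda^2(1-1/r)/2}\sum_{i=N}^{2N}p_i\exp\Big(\mu_iy-\frac{\mu_i^2}{2r}-\frac i8\Big).\tag{1}$$

### 3.3 Regressor recovery using SRD

**Screen, Reweight and Diagonalize (SRD)**

Step 1 uses the following parameters, where $n$ is the least even integer at least $\kappa^{-1}\ln(6k^r)$:
$$\varepsilon_1=\frac{\varepsilon_0}{4r(1+rB^2)^2},\qquad \kappa=\Big(\frac{\varepsilon_1}{1000B^3}\Big)^2,\qquad \gamma_1=\frac\kappa k,$$
$$R=\lceil(5kB/\varepsilon_1)^r\rceil,\qquad J=\lceil\kappa^{-4}e^{6n}\ln(100R)\rceil .$$
Steps 2–4 use
$$t=\Big\lceil\frac{2(1+B^2)^2\ln 2k}{\delta^2}\Big\rceil,\qquad \gamma_2=\frac{c\,\varepsilon\delta}{B^2d^2k^2\,t\,(1+B^2)^t}.$$
The values $\lambda_1$ and $\lambda_2$ are specified by (3) and (2) in Appendix A. Every estimate uses fresh samples. Estimates of symmetric matrices and tensors are symmetrized.

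1. **Find a screen.** Start with $L=\{0\}$ and split samples with $(\lambda,m)=(\lambda_1,n+2)$. Perform $R$ rounds of (a) and (b), and then multiply $L$ by $2r$. In each round, put
$$Z=e^{\lambda(y-h_L(x_0))},\qquad T_s=\mathbb E[ZG_s]/\mathbb E Z,$$
with $L$ as it stands at the start of the round.

   (a) **Grow a subspace.** Start with $U=\mathrm{span}(e_0)$. Estimate, to error $\gamma_1/2$, the restriction of $T_{n+2}$ to $U^{\otimes n}\otimes\mathbb R^{d+1}\otimes U^\perp$. View it as a linear map on $U^\perp$. If its top singular value is at least $2\gamma_1$, add the corresponding singular vector to $U$ and repeat.

   (b) **Contract.** Let $\hat T$ estimate the restriction of $T_n$ to $U^{\otimes n}$, to error $\gamma_1/2$. Do the following $J$ times. Draw standard Gaussian $\theta_1,\dots,\theta_{n-1}\in U$ and compute $\hat T(\theta_1,\dots,\theta_{n-1},\cdot)$. If this is a nonzero multiple of some $(1,p)$ with $|p|\le2B$, add $\pm p$ to $L$.

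2. **Threshold and reweight.** From now on, split samples with $(\lambda,m)=(\lambda_2,2t+1)$. Give each sample the weight
$$F=f(y)\,\mathbf 1\{h_L(x_0)\le\lambda/16\}.$$
Let $G'_s=(1,g_{t+1})\otimes\dots\otimes(1,g_{t+s})$. Estimate all matrices below to entrywise error $\gamma_2/(2k(d+1))$.

3. **Compress.** Let $P_0=1$. For $s=1,\dots,t$, put $P_s^+=P_{s-1}\otimes I_{d+1}$ and estimate $\mathbb E[F(P_s^+G_s)(P_s^+G'_s)^\top]$. Let the rows of $V_s$ be orthonormal eigenvectors for the $k$ largest eigenvalues of the estimate (all of them, if there are fewer than $k$). Set $P_s=V_sP_s^+$.

4. **Diagonalize.**

   (a) Let $\hat C$ estimate $\mathbb E[F(P_tG_t)(P_tG'_t)^\top]$. For $i\le d$, let $\hat C_i$ estimate the same expectation with the extra factor $-(g_{2t+1})_i$. Put $H_i=\hat C^{-1/2}\hat C_i\hat C^{-1/2}$.

   (b) Draw $\theta\sim N(0,I_d)$ and compute unit eigenvectors $\hat o_1,\dots,\hat o_k$ of $\sum_i\theta_iH_i$. Return $\hat w_j=(\hat o_j^\top H_i\hat o_j)_{i\le d}$.

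**Theorem 3.1 (Main Theorem).** *Under the Boundedness and Separation assumptions, with probability at least $0.9$, SRD returns vectors with $|\hat w_j-w_j|\le\varepsilon$ for all $j$, after a permutation. Its running time and number of samples are at most*
$$(dk/\varepsilon)^{\mathrm{poly}(r,B,1/\delta)}+d^{O(1)}\,k^{\mathrm{poly}(r,B)\log k}.$$

**Theorem 3.2.** *If a screen $L$ is given, Steps 2–4 achieve the same guarantee with time and samples $(dk|L|/\varepsilon)^{\mathrm{poly}(r,B,1/\delta)}$.*

If all $|w_j|\le\varepsilon_0$, then $\{0\}$ is a screen. If $d=O(\log k)$, a grid in the ball is a screen of polynomial size. In both cases the whole problem is solved in polynomial time.

**Corollary 3.3.** *Suppose two models satisfy the assumptions and their regressors cannot be matched to within $2\varepsilon$. Then their laws of $(x,y)$ are at total variation distance at least $(\varepsilon/k)^{\mathrm{poly}(r,B,1/\delta)}$. Consequently, distinct regressors are identifiable for every $k$ and $r$. With unrestricted computation, $d\,(k/\varepsilon)^{\mathrm{poly}(r,B,1/\delta)}$ samples suffice to find them.*

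The only superpolynomial cost in Theorem 3.1 is Step 1, and it does not depend on $\varepsilon$ or $\delta$.

The proof has two parts. First we show that, after Step 2, the weighted moments of $g_1,\dots,g_m$ are nearly those of independent draws from $N(-w_j,I)$, summed over $j$ with positive weights. Steps 3 and 4 decompose these moments. Second, we show that while $L$ is inadequate, the weight $Z$ concentrates on ties that pull the covariate in a direction not yet covered by $L$. Each round of Step 1 finds such a direction. The lemmas are stated in Appendix A and proved in Appendix B.

## Conclusion

An anonymous second price, or any other anonymous order statistic, determines distinct linear regressors under Gaussian covariates and noise. For a fixed rank, polynomially many samples are enough, and there is an algorithm quasi-polynomial in the number of bidders.

We have not shown that a screen can always be found in polynomial time. The exponents grow with $r$, so for the median we obtain identifiability but no efficient algorithm. The change of rank also relies on independent Gaussian noise of known variance.

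## Appendix A. Line of Proof

### A.1 General Facts

We use three standard facts.

- **(G1)** Multiplying the law of $g\sim N(0,I)$ by $e^{\langle u,g\rangle-|u|^2/2}$ gives $N(u,I)$.
- **(G2)** A polynomial $\psi$ of degree at most $s$ in independent Gaussians satisfies $\mathbb E\psi^4\le9^s(\mathbb E\psi^2)^2$ [O14].
- **(G3)** Suppose a probability density is a log-concave function times the standard Gaussian density. Then its covariance is at most $I$, and every 1-Lipschitz $\varphi$ satisfies $\mathbb Ee^{s(\varphi-\mathbb E\varphi)}\le e^{s^2/2}$ [BGL14].

For any tensor $\Theta$ we have $\mathbb E\langle\Theta,G_s\rangle^2=|\Theta|^2$. Suppose $|\Theta|=1$ and a weight $X$ has $\mathbb EX^4\le V^4$. By (G2), $X\langle\Theta,G_s\rangle$ has second moment at most $3^sV^2$. A median of means therefore estimates its expectation to error $\gamma$, with failure probability $\beta$, from $O(3^sV^2\gamma^{-2}\ln(1/\beta))$ samples. All estimates are made this way.

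Throughout, $S$ ranges over the $r$-subsets of $[k]$, and $K=\binom kr$. For $A\subseteq[k]$, put $y_A=\min_{j\in A}y_j$.

**Lemma A.1.** *For $\mu>0$,*
$$0\le\sum_Se^{\mu y_S}-e^{\mu y}\le(r+1)\sum_{|A|=r+1}e^{\mu y_A}.$$

Counted with the factor $r+1$, the right side has at most $k^{r+1}$ terms.

### A.2 Properties of Reweighting

**Lemma A.2 (Change of rank).** *Fix $z\in\mathbb R^k$, let $y$ be the $r$-th largest of $y_j=z_j+\eta_j$, and put*
$$\mathrm{err}(z)=\mathbb Ef(y)-\sum_je^{-\lambda z_j}.$$
*If $\|z\|_\infty\le\lambda/8$, then $|\mathrm{err}(z)|\le3k^{r+1}e^{-\lambda^2/8}$. For every $z$, we have $|\mathrm{err}(z)|\le2k^r9^Ne^{N\|z\|_\infty/(4\lambda)}$.*

We choose $\lambda=\lambda_2$ so that, with $m=2t+1$,
$$\lambda^2\ge\frac{B^2m}{\varepsilon_0^2},\qquad \lambda^2\ge8192r^2B^2\ln(2|L|),\qquad 4k^{r+1}e^{-\lambda^2/8}\le\frac{\gamma_2}{2k(d+1)}.\tag{2}$$
This is possible with $\lambda_2^2=\mathrm{poly}(r,B,1/\delta)\ln(dk|L|/\varepsilon)$.

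**Lemma A.3.** *Let $L$ be a screen and put $v_j=(1,-w_j)$. There are weights $\omega_j\ge1/2$ such that, for all $s\le m$,*
$$\Big|\mathbb E[FG_s]-\sum_j\omega_jv_j^{\otimes s}\Big|\le4k^{r+1}e^{-\lambda^2/8}.$$
*Moreover, $\mathbb EF^4\le\exp(O(r^4B^2\lambda^2))$.*

**Lemma A.4.** *If $L$ is a screen and all estimates are accurate, Steps 3 and 4 return the regressors to error $\varepsilon$ with probability at least $0.98$.*

### A.3 Properties of Screening

In this subsection $m=n+2$ and $\lambda=\lambda_1$. Put
$$\Delta=mB^2/2+5\lambda B\sqrt{\ln(k+2RJ)}.$$
We choose $\lambda$ so that
$$\lambda\ge\frac{20mrB}{\kappa},\qquad B\sqrt{2r\Delta}\le\frac{\lambda\varepsilon_1}{8},\qquad e^{\Delta-\lambda^2\varepsilon_1^2}\le\frac{\gamma_1}{20k^{r+1}(3B)^{2m}}.\tag{3}$$
Both $m$ and $\ln(RJ)$ are at most $\mathrm{poly}(r,B)\ln k$. Hence $\lambda_1=\mathrm{poly}(r,B)\ln k$ suffices.

Fix a round, and let $\mathcal K=\mathrm{conv}(L)$ and $h=h_L$. Let $W$ have columns $w_j$, let $W_S$ consist of the columns in $S$, and let $\bar w_S$ be their average. For nonempty $A\subseteq[k]$, define
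$$c_A=\min_a\big\{|a|^2+\mathrm{dist}(Wa,\mathcal K)^2\big\},$$
where $a$ ranges over probability vectors supported in $A$. Let $a_A$ be the minimizer, and let $q_A$ be $Wa_A$ minus its projection onto $\mathcal K$. Put $c_*=\max_Sc_S$.

Call $L$ *unfinished* if $\mathrm{dist}(\bar w_S,\mathcal K)>\varepsilon_0/(2r)$ for some $S$.

**Lemma A.5.** *If $|A|=r+1$, then $c_A\le c_*-2\varepsilon_1^2$. If $L$ is unfinished and $|q_S|<\varepsilon_1$, then $c_S\le c_*-2\varepsilon_1^2$.*

The number $c_A$ measures the mass of a tie among the bidders in $A$. To make this precise, define
$$Z_A=e^{\lambda(y_A-h(x_0))},\qquad \bar Z_A=\exp\Big(\lambda\langle q_A,x_0\rangle+\sum_s\langle Wa_A,g_s\rangle+\lambda\langle a_A,\eta\rangle\Big).$$

**Lemma A.6.** *We have $Z_A\le\bar Z_A$ pointwise. With $M_A=e^{\lambda^2c_A/2+mB^2/2}$,*
$$e^{-\Delta}M_A\le\mathbb EZ_A\le\mathbb E\bar Z_A\le M_A.$$

Let $\mathbb E_S$ denote expectation under the law reweighted by $Z_S/\mathbb EZ_S$, and let $\pi_S=\mathbb EZ_S/\sum_{S'}\mathbb EZ_{S'}$. Under $\mathbb E_S$, with an independent $\eta'\sim N(0,I_r)$, define the complex random vectors
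$$b=(\eta_S+\mathrm i\eta')/\lambda,\qquad v=(1,W_Sb).$$
Put $v_S=\mathbb E_Sv$ and $\mathbf T_s=\sum_S\pi_S\,\mathbb E_Sv^{\otimes s}$. Both are real.

**Lemma A.7.** *Let $\vartheta=B\sqrt r\,|b-\mathbb E_Sb|$, so that $|v-v_S|\le\vartheta$. Then:*

1. *$|v_S-(1,Wa_S)|\le\varepsilon_1/8$, $|v_S|\le 3B$ and $\|\mathbb E_Sb\|_1\le2$.*
2. *$\mathbb E_Se^{m\vartheta}\le1+\kappa$.*
3. *$|T_s-\mathbf T_s|\le\gamma_1/2$ for all $s\le m$.*

**Lemma A.8 (Contraction).** *Let $T\neq0$ be a symmetric tensor of order $n$, and let $u$ be a unit vector with $\langle T,u^{\otimes n}\rangle\ge e^{-\kappa n}|T|$. Let $Y=T(\theta_1,\dots,\theta_{n-1},\cdot)$, with independent standard Gaussian $\theta_i$. Then $\langle Y,u\rangle^2>(1-8\kappa)|Y|^2$ with probability at least $\kappa^4e^{-6n}$.*

**Lemma A.9 (Progress).** *Suppose all estimates in a round are accurate. Then Step 1(a) adds at most $D=4kB^2(3B)^{2m}/\gamma_1^2$ vectors. If $L$ is unfinished, there is an $S$ with $\mathrm{dist}(Wa_S,\mathcal K)\ge\varepsilon_1$ such that, with probability at least $1-1/(100R)$, Step 1(b) adds a point within $\varepsilon_1/2$ of $Wa_S$.*

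**Lemma A.10.** *With probability at least $0.98$, Step 1 returns a screen of size $k^{\mathrm{poly}(r,B)}$. It takes time and samples $d^{O(1)}k^{\mathrm{poly}(r,B)\log k}$.*

## Appendix B. Proofs of Correctness

**Proof of Lemma A.1.** Let $S^*$ be a set of $r$ highest bidders, so that $y_{S^*}=y$. For $S\ne S^*$, choose $j\in S^*\setminus S$. Then $y_j\ge y\ge y_S$, so $y_S=y_{S\cup\{j\}}$. Each $(r+1)$-set arises from at most $r+1$ sets $S$. ∎

### B.1 Changing the Rank

**Proof of Lemma A.2.** Expanding $p$ gives $\sum_i|p_i|\le3^{2N}=9^N$. Also
$$\frac N{16\lambda}\le\mu_i\le\frac N{4\lambda}.$$
A minimum is at most an average, so for $\mu>0$,
$$\mathbb Ee^{\mu y_A}\le\exp\Big(\mu\|z\|_\infty+\frac{\mu^2}{2|A|}\Big).\tag{4}$$
Together with $e^{\mu y}\le\sum_Se^{\mu y_S}$, this gives $|\mathbb Ef(y)|\le k^r9^Ne^{N\|z\|_\infty/(4\lambda)}$. The sum $\sum_je^{-\lambda z_j}$ obeys the same bound, which proves the second claim.

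Now assume $\|z\|_\infty\le\lambda/8$. We make three approximations.

*From the price to the minima.* We have $\mu_i\lambda/8\le N/32$ and
$$\frac{\mu_i^2}{2r}-\frac{\mu_i^2}{2(r+1)}\ge\frac{N^2}{1024r^2\lambda^2}\ge4N.$$
Lemma A.1 and (4) give
$$\Big|\mathbb Ef(y)-\sum_S\mathbb Ef(y_S)\Big|\le k^{r+1}9^Ne^{N/32-4N}\le k^{r+1}e^{-N}.\tag{5}$$

*From the upper tail to the lower tail.* Let $\bar\eta$ be the average of the $\eta_j$ over $S$, and let $X=y_S-\bar\eta$. Then $X$ is independent of $\bar\eta\sim N(0,1/r)$. It is the minimum of $r$ variables with laws $N(z_j,1-1/r)$. Their average equals the average of the $z_j$, so $X\le\lambda/8$ always.

Independence gives $\mathbb Ee^{\mu y_S-\mu^2/(2r)}=\mathbb Ee^{\mu X}$ for every real $\mu$. Hence, by (1),
$$\mathbb Ef(y_S)=\binom{k-1}{r-1}^{-1}e^{-\lambda^2(1-1/r)/2}\;\mathbb E\big[e^{-\lambda X}p(\tau)\big],\qquad \tau=e^{(X-\lambda)/(8\lambda)}\in(0,1].$$

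Now $p(\tau)=\Pr(\mathrm{Bin}(2N,\tau)\ge N)$ lies in $[0,1]$. If $X\ge-3\lambda$, then $\tau>0.6$, and Hoeffding's inequality gives $1-p(\tau)\le e^{-N/25}$. If $X<-3\lambda$, then $e^{-\lambda X}\le e^{-3\lambda X-6\lambda^2}$. Using $\mathbb Ee^{-sX}\le re^{s\lambda/8+s^2/2}$ for $s=\lambda$ and $s=3\lambda$, we get
$$0\le\mathbb E\big[e^{-\lambda X}(1-p(\tau))\big]\le re^{5\lambda^2/8-N/25}+re^{-9\lambda^2/8}\le2re^{-\lambda^2}.$$
We also have $e^{-\lambda^2(1-1/r)/2}\mathbb Ee^{-\lambda X}=e^{-\lambda^2/2}\mathbb Ee^{-\lambda y_S}$ and $K/\binom{k-1}{r-1}=k/r$. Therefore
$$\Big|\sum_S\mathbb Ef(y_S)-\binom{k-1}{r-1}^{-1}\sum_Se^{-\lambda^2/2}\mathbb Ee^{-\lambda y_S}\Big|\le2ke^{-\lambda^2}.\tag{6}$$

*From the lower tail to single bidders.* Pointwise,
$$0\le\sum_{j\in S}e^{-\lambda y_j}-e^{-\lambda y_S}\le\sum_{\{i,j\}\subseteq S}e^{-\lambda(y_i+y_j)/2},$$
where the last sum is over pairs of distinct indices. Take expectations and multiply by $e^{-\lambda^2/2}$. The term for bidder $j$ becomes $e^{-\lambda z_j}$, and each pair contributes at most $e^{-\lambda^2/8}$. Every $j$ lies in $\binom{k-1}{r-1}$ sets $S$. So the second expression in (6) is within $k^2e^{-\lambda^2/8}$ of $\sum_je^{-\lambda z_j}$.

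Adding this error to (5) and (6) proves the first claim. ∎

**Proof of Lemma A.3.** Let $\mathcal A$ be the event $h_L(x_0)\le\lambda/16$. It is symmetric in $x_0$. By a union bound and (2),
$$\Pr(\mathcal A)\ge1-|L|e^{-\lambda^2/(8192r^2B^2)}\ge\tfrac12.$$

Write $w_j$ as a point of $\mathrm{conv}(L)$ plus a vector $\rho_j$ with $|\rho_j|\le\varepsilon_0$. Put
$$\xi_j=\langle\rho_j,x_0\rangle+\frac1\lambda\sum_s\langle w_j,g_s\rangle,\qquad \xi=\max_j|\xi_j|.$$
By (2), each $\xi_j$ is a centered Gaussian of variance at most $2\varepsilon_0^2$. On $\mathcal A$, the vector $z=W^\top x$ satisfies $\|z\|_\infty\le\lambda/16+\xi$.

If $\xi\le\lambda/16$, the first bound of Lemma A.2 applies. Otherwise $\|z\|_\infty\le2\xi$ and $9^N\le e^{35.2N\xi/\lambda}$. The second bound then gives $\mathrm{err}(z)^2\le4k^{2r}e^{\beta\xi}$, where $\beta=72N/\lambda$. The choice of $\varepsilon_0$ ensures $4\beta\varepsilon_0^2\le\lambda/32$, so
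$$\mathbb E\big[e^{\beta\xi}\mathbf 1\{\xi>\lambda/16\}\big]\le\sum_j\mathbb Ee^{2\beta|\xi_j|-\beta\lambda/16}\le2ke^{4\beta^2\varepsilon_0^2-\beta\lambda/16}\le2ke^{-2N}.$$
Combining the two cases,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathrm{err}(z)^2\big]\le9k^{2r+2}e^{-\lambda^2/4}+8k^{2r+1}e^{-2N}\le16k^{2r+2}e^{-\lambda^2/4}.$$

By Cauchy–Schwarz against $\langle\Theta,G_s\rangle$ for unit $\Theta$, the tensor $\mathbb E[FG_s]$ is within $4k^{r+1}e^{-\lambda^2/8}$ of $\sum_j\mathbb E[\mathbf 1_{\mathcal A}e^{-\lambda\langle w_j,x\rangle}G_s]$. By (G1), the $j$-th term equals $\omega_jv_j^{\otimes s}$, where
$$\omega_j=e^{m|w_j|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal A}\cosh(\lambda\langle w_j,x_0\rangle)\big]\ge\tfrac12.$$

Finally, $|f(y)|\le9^Ne^{N\max_j|y_j|/(4\lambda)}$, and each $y_j$ is a centered Gaussian of variance at most $2B^2$. Since $\ln k\le\lambda^2$, this gives the bound on $\mathbb EF^4$. ∎

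### B.2 Recovering the Regressors

**Proof of Lemma A.4.** The matrices $P_s$ and $P_s^+$ have orthonormal rows, and $g_1,\dots,g_m$ are exchangeable. So every matrix entry in Steps 3 and 4 has the form $\langle\Theta,\mathbb E[FG_{s'}]\rangle$ with $|\Theta|=1$ and $s'\le m$. The matrices have at most $k(d+1)$ rows. By Lemma A.3 and (2), each estimate is within $\gamma_2$, in operator norm, of the matrix obtained by substituting $\sum_j\omega_jv_j^{\otimes s'}$.

*Compression.* Put $\phi_{s,j}=P_sv_j^{\otimes s}$. The ideal matrix at stage $s$ is
$$M=\sum_j\omega_j(\phi_{s-1,j}\otimes v_j)(\phi_{s-1,j}\otimes v_j)^\top,$$
which has rank at most $k$. The discarded eigenvalues of its estimate are therefore at most $\gamma_2$. With $Q=I-V_s^\top V_s$, it follows that $QMQ\preceq2\gamma_2I$.

Every term of $M$ is positive semidefinite and $\omega_j\ge1/2$. Hence $|Q(\phi_{s-1,j}\otimes v_j)|^2\le4\gamma_2$, that is,
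$$|\phi_{s,j}|^2\ge|v_j|^2|\phi_{s-1,j}|^2-4\gamma_2.$$
By induction, with $\phi_j=\phi_{t,j}$,
$$|v_j|^{2t}-|\phi_j|^2\le4\gamma_2t(1+B^2)^t\le\frac1{4k}.\tag{7}$$

*Conditioning.* Lagrange's identity gives $|v_i|^2|v_j|^2-\langle v_i,v_j\rangle^2\ge|w_i-w_j|^2$. For $i\ne j$, the squared cosine between $v_i$ and $v_j$ is thus at most $1-\delta^2/(1+B^2)^2$. By the choice of $t$, the cosine between $v_i^{\otimes t}$ and $v_j^{\otimes t}$ is at most $1/(2k)$ in absolute value. These tensors have norm at least $1$, so their Gram matrix is at least $I/2$.

Applying $P_t$ subtracts a positive semidefinite matrix from this Gram matrix, and by (7) its trace is at most $1/4$. So $\phi_1,\dots,\phi_k$ form a basis of $\mathbb R^k$ with Gram matrix at least $I/4$, and
$$C=\sum_j\omega_j\phi_j\phi_j^\top\succeq I/8.$$

*Diagonalization.* We have $\hat C\succeq I/9$. Let $\Phi$ be the square matrix with columns $\sqrt{\omega_j}\,\hat C^{-1/2}\phi_j$. Then $\|\Phi\Phi^\top-I\|\le9\gamma_2$, so $\Phi$ is within $9\gamma_2$ of an orthogonal matrix, whose columns we call $o_j$. The ideal value of $\hat C_i$ is $\sum_j\omega_j(w_j)_i\phi_j\phi_j^\top$. Therefore
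$$\Big\|H_i-\sum_j(w_j)_i\,o_jo_j^\top\Big\|\le30B\gamma_2.\tag{8}$$

With probability at least $0.98$, we have $\|\theta\|_1\le100d$ and $|\langle\theta,w_i-w_j\rangle|\ge\delta/(100k^2)$ for all $i\ne j$. Then $\sum_i\theta_iH_i$ is within $3000dB\gamma_2$ of $\sum_j\langle\theta,w_j\rangle o_jo_j^\top$. By the Davis–Kahan theorem, after reordering and changing signs,
$$|\hat o_j-o_j|=O(dBk^2\gamma_2/\delta).$$
With (8), this gives $|\hat w_j-w_j|=O(d^{3/2}B^2k^2\gamma_2/\delta)$, which is at most $\varepsilon$ when $c$ is small enough. ∎

### B.3 The Mass of a Tie

**Proof of Lemma A.5.** The objective defining $c_A$ is $|a|^2$ plus a convex function. So its value at any feasible $a$ is at least $c_A+|a-a_A|^2$. If $|A|=r+1$, some coordinate $j$ of $a_A$ is at least $1/(r+1)$. Hence
$$c_*\ge c_{A\setminus\{j\}}\ge c_A+(r+1)^{-2}\ge c_A+2\varepsilon_1^2.$$

For any $A$, first-order optimality says that
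$$(a_A)_j+\langle w_j,q_A\rangle\ge|a_A|^2+\langle Wa_A,q_A\rangle\qquad\text{for all }j\in A.\tag{9}$$
Let $\bar a$ be uniform on $S$. Averaging (9) over $j\in S$ gives
$$|a_S-\bar a|^2=|a_S|^2-\frac1r\le\langle W(\bar a-a_S),q_S\rangle\le B\sqrt r\,|a_S-\bar a|\,|q_S|.$$
So $|a_S-\bar a|\le B\sqrt r\,|q_S|$. With $\Gamma=1+rB^2$, this yields
$$\frac1r+|q_S|^2\le c_S\le\frac1r+\Gamma|q_S|^2,\qquad \mathrm{dist}(\bar w_S,\mathcal K)\le\Gamma|q_S|.$$
Note that $\varepsilon_0/(2r)=2\Gamma^2\varepsilon_1$. If $L$ is unfinished, some $r$-set therefore has $|q|>2\Gamma\varepsilon_1$, and $c_*\ge1/r+4\Gamma^2\varepsilon_1^2$. A set with $|q_S|<\varepsilon_1$ has $c_S\le1/r+\Gamma\varepsilon_1^2\le c_*-2\varepsilon_1^2$. ∎

**Proof of Lemma A.6.** Write $a=a_A$ and $q=q_A$. We have $y_A\le\sum_ja_jy_j$. Also $h(x_0)\ge\langle Wa-q,x_0\rangle$, because $Wa-q\in\mathcal K$. These give $Z_A\le\bar Z_A$. Moreover,
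$$\ln\mathbb E\bar Z_A=\tfrac12\big(\lambda^2\alpha^2|q|^2+m|Wa|^2+\lambda^2|a|^2\big)\le\ln M_A.$$

For the lower bound, shift $x_0$ by $\lambda\alpha^2q$, each $g_s$ by $q$, and $\eta$ by $\lambda a$. This shifts $x$ by $\lambda q$. The shifted law has relative entropy $\lambda^2c_A/2$ with respect to the original law.

Since $Wa-q$ is the projection of $Wa$ onto $\mathcal K$, we have $h(q)=\langle Wa-q,q\rangle$. So (9) gives
$$\min_{j\in A}\big(a_j+\langle w_j,q\rangle\big)-h(q)\ge c_A.$$
The function $h$ is nonnegative and sublinear. The shift therefore raises $y_A-h(x_0)$ by at least $\lambda c_A$ at every point.

Before the shift, the usual bound on Gaussian maxima gives
$$\mathbb E[h(x_0)-y_A]\le3B\sqrt{\ln|L|}+2B\sqrt{\ln k}\le5B\sqrt{\ln(k+2RJ)}.$$
Changing measure and applying Jensen's inequality,
$$\ln\mathbb EZ_A\ge\lambda^2c_A-5\lambda B\sqrt{\ln(k+2RJ)}-\lambda^2c_A/2=\ln M_A-\Delta.\qquad∎$$

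**Proof of Lemma A.7.**

*Part 1.* By Lemma A.6, the law reweighted by $Z_S$ has density at most $e^\Delta$ with respect to the law reweighted by $\bar Z_S$. Under the latter, $\eta\sim N(\lambda a_S,I)$. For unit $u$ and $s>0$, Jensen's inequality gives
$$s\,\mathbb E_S\langle u,\eta-\lambda a_S\rangle\le\Delta+s^2/2.$$
Hence $|\mathbb E_Sb-a_S|\le\sqrt{2\Delta}/\lambda$. All three claims follow from (3).

*Part 2.* The function $Z_S$ is log-concave in $(x_0,g_1,\dots,g_m,\eta)$, so (G3) applies. The variables $|\eta_S-\mathbb E_S\eta_S|$ and $|\eta'|$ are independent and 1-Lipschitz, and their means are at most $\sqrt r$. By (3),
$$\mathbb E_Se^{m\vartheta}\le\exp\Big(\frac{2mBr}{\lambda}+\frac{m^2B^2r}{\lambda^2}\Big)\le1+\kappa.$$

*Part 3.* Shifting $g_1,\dots,g_s$ by $u_1,\dots,u_s$ has the same effect on $Z_S$ as shifting $\eta_S$ by $W_S^\top u/\lambda$, where $u=\sum_iu_i$. Apply (G1) to both shifts, and use $\mathbb Ee^{\mathrm i\langle z,\eta'\rangle}=e^{-|z|^2/2}$. This gives
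$$\mathbb E_S\prod_{i\le s}e^{\langle u_i,g_i\rangle-|u_i|^2/2}=\mathbb E_Se^{\langle u,W_Sb\rangle}.$$
Differentiating at zero, once in each $u_i$ from any subset of the indices, shows that $\mathbb E_SG_s=\mathbb E_Sv^{\otimes s}$.

Let $\mathcal Z=\sum_S\mathbb EZ_S$. By Lemma A.1, for unit $\Theta$,
$$\big|\langle\Theta,\mathbb E[ZG_s]/\mathcal Z-\mathbf T_s\rangle\big|\le\frac{r+1}{\mathcal Z}\sum_{|A|=r+1}\mathbb E\big[\bar Z_A|\langle\Theta,G_s\rangle|\big].$$
Under the law reweighted by $\bar Z_A$, the vectors $(1,g_i)$ are independent, with second moment matrices at most $(2+B^2)I$. By Lemmas A.5 and A.6 and by (3), the right side is at most
$$k^{r+1}e^{\Delta-\lambda^2\varepsilon_1^2}(3B)^m\le\frac{\gamma_1}{20(3B)^m}.$$
The case $s=0$ gives the same bound on $|\mathbb EZ/\mathcal Z-1|$. Parts 1 and 2 give $|\mathbf T_s|\le2(3B)^m$. Dividing by $\mathbb EZ/\mathcal Z$ proves the claim. ∎

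### B.4 Finding a Screen

**Proof of Lemma A.8.** For $0\le s\le n$, let
$$\beta_s=\big\langle T,\big((I+uu^\top)^{\otimes s}\otimes I^{\otimes(n-s)}\big)T\big\rangle.$$
Then $\beta_0=|T|^2$ and $\beta_n\ge2^n\langle T,u^{\otimes n}\rangle^2\ge(2e^{-2\kappa})^n\beta_0$. So $\beta_{s+1}\ge(2-4\kappa)\beta_s$ for some $s<n$.

Let $\Pr'$ be the law in which $\theta_1,\dots,\theta_s$ have mean $u$ instead of $0$. By the symmetry of $T$,
$$\mathbb E'|Y|^2=\beta_s,\qquad \mathbb E'\langle Y,u\rangle^2=\beta_{s+1}-\beta_s\ge(1-4\kappa)\beta_s.$$
Put $X=\langle Y,u\rangle^2-(1-8\kappa)|Y|^2$. Then $\mathbb E'X\ge4\kappa\beta_s$. Applying (G2) to each coordinate of $Y$, and then Cauchy–Schwarz, gives $\mathbb E'X^2\le\mathbb E'|Y|^4\le9^n\beta_s^2$. Therefore $\Pr'(X>0)\ge16\kappa^29^{-n}$.

The density of $\Pr'$ with respect to $\Pr$ has second moment $e^s\le e^n$. By Cauchy–Schwarz again,
$$\Pr(X>0)\ge e^{-n}\big(16\kappa^29^{-n}\big)^2\ge\kappa^4e^{-6n}.\qquad∎$$

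**Proof of Lemma A.9.** By Lemma A.7, each estimate is within $\gamma_1$ of the corresponding restriction of $\mathbf T_s$.

*The subspace stays small.* Let $e\perp e_0$ be a unit vector, and put $\sigma(e)=\max_j|\langle(0,w_j),e\rangle|$. Then
$$|\langle e,v\rangle|\le\sigma(e)\|b\|_1\le\sigma(e)(2+\vartheta),\qquad |v|\le3B+\vartheta.$$
So contracting one index of $\mathbf T_m$ with $e$ leaves a tensor of norm at most $2(3B)^m\sigma(e)$. Every vector added to $U$ thus has $\sigma(e)\ge\gamma_1/(2(3B)^m)$. The added vectors are orthonormal, so $\sum_e\sigma(e)^2\le kB^2$. There are at most $D$ of them.

*Some heavy tie lies close to the subspace.* Let $\Pi$ project onto the final $U$. Let the unit vector $u\in U$ maximize
$$\Omega=\sum_S\pi_S\langle u,v_S\rangle^n.$$
Comparing with $e_0$ and with the direction of $\Pi v_S$ shows that
$$\Omega\ge1,\qquad \Omega\ge\pi_S|\Pi v_S|^n\quad\text{for every }S.\tag{10}$$

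Let $Q(v)=\sum_e\langle e,v\rangle^2$, where $e$ runs over an orthonormal basis of the projection of $\mathrm{span}\{(0,w_j)\}$ onto $U^\perp$. This basis has at most $k$ vectors, and $Q(v_S)=|v_S-\Pi v_S|^2\le4B^2$. Because Step 1(a) has stopped, $|\langle\mathbf T_m,u^{\otimes n}\otimes e\otimes e\rangle|\le3\gamma_1$ for each such $e$. Hence
$$\Big|\sum_S\pi_S\,\mathbb E_S\big[\langle u,v\rangle^nQ(v)\big]\Big|\le3\kappa.\tag{11}$$

Write $\sigma_S=|\langle u,v_S\rangle|$. Since $|v-v_S|\le\vartheta$ and $n$ is even,
$$\big|\langle u,v\rangle^nQ(v)-\sigma_S^nQ(v_S)\big|\le(\sigma_S+\vartheta)^n(2B+\vartheta)^2-4B^2\sigma_S^n\le4B^2(1+\sigma_S^n)(e^{m\vartheta}-1).$$
Combining this with (10), (11) and Lemma A.7(2),
$$\sum_S\pi_S\sigma_S^nQ(v_S)\le3\kappa+4B^2\kappa(1+\Omega)\le11B^2\kappa\,\Omega.$$
By Markov's inequality, the sets with $Q(v_S)\le22B^2\kappa$ contribute at least half of $\Omega$. Fix one of them with
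$$\pi_S\sigma_S^n\ge\Omega/(2K).\tag{12}$$
By (10), (12) and the choice of $n$,
$$\sigma_S^2\ge(2K)^{-2/n}|\Pi v_S|^2\ge(1-2\kappa)|\Pi v_S|^2.\tag{13}$$

*This tie is not yet covered.* By (12), $\pi_S\ge(3B)^{-n}/(2K)$. By (3), this exceeds $e^{\Delta-\lambda^2\varepsilon_1^2}$. On the other hand, Lemma A.6 gives $\pi_S\le e^{\Delta-\lambda^2(c_*-c_S)/2}$. So $c_S>c_*-2\varepsilon_1^2$. If $L$ is unfinished, Lemma A.5 now gives
$$\mathrm{dist}(Wa_S,\mathcal K)=|q_S|\ge\varepsilon_1.$$

*A contraction finds it.* The same comparison, without the factor $Q$, gives
$$\langle\hat T,u^{\otimes n}\rangle\ge\Omega-\kappa(1+\Omega)-\gamma_1\ge\Omega/2.$$
Every $\Pi v_{S'}$ has length at least $1$, so by Lemma A.7(2) and (10),
$$|\hat T|\le\gamma_1+\sum_{S'}\pi_{S'}\,\mathbb E_{S'}\big(|\Pi v_{S'}|+\vartheta\big)^n\le3K\Omega.$$
Since $1/(6K)\ge e^{-\kappa n}$, Lemma A.8 applies. With probability at least $1-1/(100R)$, one of the $J$ trials produces $Y\ne0$ with $\sin\angle(Y,u)\le\sqrt{8\kappa}$.

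The sine of the angle between two lines satisfies the triangle inequality. Using (13) and $Q(v_S)\le22B^2\kappa$,
$$\sin\angle(Y,v_S)\le\sqrt{8\kappa}+\sqrt{2\kappa}+B\sqrt{22\kappa}\le9B\sqrt\kappa.$$
So some multiple of $Y$ is within $\rho=27B^2\sqrt\kappa$ of $v_S$. Rescaling its first coordinate to $1$ gives a vector $(1,p)$ within $6B\rho\le\varepsilon_1/4$ of $v_S$. By Lemma A.7(1), $|p-Wa_S|\le\varepsilon_1/2$. In particular $|p|\le2B$, so $p$ is added to $L$. ∎

**Proof of Lemma A.10.** With probability at least $0.98$, all estimates are accurate and every round that starts unfinished makes the progress described in Lemma A.9.

Suppose $L$ is unfinished after $R$ rounds. Then it was unfinished at the start of each round. The resulting $R$ points $Wa_S$ are pairwise at least $\varepsilon_1/2$ apart, because each is at distance at least $\varepsilon_1$ from the approximations of the earlier ones. They lie in a union of $K$ balls of radius $B$ and dimension at most $r$. Comparing volumes gives $R\le K(1+4B/\varepsilon_1)^r$, which contradicts the choice of $R$.

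So every $\bar w_S$ is within $\varepsilon_0/(2r)$ of $\mathrm{conv}(L)$. For any $(r+1)$-set $A$ containing $j$,
$$w_j=\sum_{i\in A\setminus\{j\}}\bar w_{A\setminus\{i\}}-(r-1)\,\bar w_{A\setminus\{j\}}.$$
The absolute values of the coefficients sum to $2r-1$, and $\mathrm{conv}(L)$ is symmetric. Hence $2rL$ is a screen. Its size is at most $1+2RJ=k^{\mathrm{poly}(r,B)}$.

It remains to bound the cost. We abort if Step 1(a) adds more than $D=k^{\mathrm{poly}(r,B)}$ vectors, which does not happen when the estimates are accurate. Each estimated tensor then has at most $(D+1)^n(d+1)^2$ entries. Lemma A.6 gives $\mathbb EZ\ge e^{-\Delta}$, and
$$\mathbb EZ^4\le\sum_j\mathbb Ee^{4\lambda y_j}\le ke^{16B^2\lambda^2}.$$
By Section A.1, the numerators and denominators of all entries can be estimated to the required accuracy at total cost $d^{O(1)}\exp(\mathrm{poly}(r,B)\ln^2k)$. ∎

### B.5 Proofs of the Main Results

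**Proof of Theorem 3.2.** Steps 3 and 4 estimate $\mathrm{poly}(d,k,t)$ numbers. By Lemma A.3 and Section A.1, all of them are accurate with probability $0.99$ after
$$\mathrm{poly}(d,k,1/\gamma_2)\,3^{m}\exp\big(O(r^4B^2\lambda_2^2)\big)=(dk|L|/\varepsilon)^{\mathrm{poly}(r,B,1/\delta)}$$
samples. The tensors $G_s$ are never written out, because $P_sG_s=V_s\big(P_{s-1}G_{s-1}\otimes(1,g_s)\big)$. So each sample is processed in polynomial time. Lemma A.4 gives correctness with probability at least $0.97$. ∎

**Proof of Theorem 3.1.** Combine Lemma A.10 with the preceding proof. ∎

**Proof of Corollary 3.3.** Let the two models have regressors $w_j$ and $w'_j$. The part of $x$ orthogonal to all of these is independent of the remaining data, so we may assume $d\le2k$.

The set $\{0,\pm w_j,\pm w'_j\}$ is a screen for both models. With this screen, the algorithm of Theorem 3.2 uses $N_0=(k/\varepsilon)^{\mathrm{poly}(r,B,1/\delta)}$ samples and succeeds on each model with probability at least $0.9$. No output is correct for both. The total variation distance for a single sample is therefore at least $0.8/N_0$. Letting $\varepsilon\to0$ gives identifiability.

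For the sample bound, put $\tau=1/(100N_0)$. Take a $\tau$-net of the admissible matrices $W$ in Frobenius norm, of size at most $(3B\sqrt k/\tau)^{dk}$. Pinsker's inequality, applied to the full vector of bids, shows that models at Frobenius distance $\tau$ are within $\tau/2$ in total variation.

Given $M$ candidate laws and $O(\tau^{-2}\ln M)$ samples, the minimum distance estimator [DL01] selects, with probability $0.9$, a candidate whose distance from the truth is at most three times the best distance plus $4\tau$. Here this is less than $0.8/N_0$. So the selected regressors match the true ones to within $2\varepsilon$, and the number of samples is $d\,(k/\varepsilon)^{\mathrm{poly}(r,B,1/\delta)}$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎
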